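# The Price of Slow Drift in Avoiding Undesired Future: A Dichotomy for Regular Rehearsal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *avoiding undesired future* (AUF) problem, a decision-maker alters some variables, as cheaply as possible, so that an outcome is desirable with probability at least $\tau$. When the influence relations drift, the existing method secures this probability only under its own estimates. We determine the cost of securing it in the true environment.

We consider rehearsal models with a known graph, finitely many contexts, known Gaussian noise, and smooth mechanisms that are linear in the parameters. We assume a nondegenerate optimal alteration, identifiability and a constant-rank condition. The parameters move at a known speed $\Delta\to0$. After a burn-in, the success probability, averaged over past data, must be at least $\tau$ in every round that calls for a decision.

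The minimax excess cost is then of order either $\Delta^{1/2}$ or $\Delta^{2/5}$. A linear-algebraic test decides which, and for linear models with a scalar outcome we express it through the graph. When speed is measured in mean square, we find the exact coefficient of $\Delta^{2/5}$. Policies that certify the constraint conditionally on past data pay at least order $\Delta^{1/3}$.

## 1 Introduction

A prediction of a bad outcome is useful mainly when something can be done about it. Suppose that the operator of a water plant is warned that today's output may miss a quality standard. The operator can change several chemical doses, and wants the cheapest change that meets the standard with probability $0.9$. This is an instance of the AUF problem [1]. Rehearsal learning addresses it by modeling how the variables influence one another [2].

Such relations rarely stay fixed. Du et al. [3] formulated AUF with a quadratic alteration cost, drifting coefficients and one observation per round. Their method tracks the coefficients online and solves a convex program built from the estimates.

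This leaves open the question that motivates the formulation. Their success guarantee [3, Thm. 3.5] holds under the estimated parameters, and the cost is not compared with the true minimum. Their tracking bound also needs informative data, which a cheap alteration may not supply. For example, if several altered variables act linearly on one outcome, the cheapest alteration always moves them in the same proportions. Its data cannot show that other proportions have become better.

We therefore ask: *how much more than an oracle must one pay to meet the constraint in the true, drifting environment?* For the regular instances of Sec. 3.1, which have finitely many contexts and may have nonlinear mechanisms, we answer this as the drift speed $\Delta$ tends to zero.

Our contributions are as follows.

1. **A dichotomy.** The minimax excess cost is $\Theta(\Delta^{1/2})$ if the data of the optimal alteration reveal every first-order change that moves it. Otherwise it is $\Theta(\Delta^{2/5})$.
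2. **An exact constant.** For mean-square speed $\Delta$, the coefficient of $\Delta^{2/5}$ is given by a joint problem of experimental design and filtering. The lower bound covers all adaptive policies that meet the constraint.
3. **Two limits on safe learning.** Guarding against speed $\Delta$ costs $\Omega(\Delta^{1/2})$ even if nothing drifts. Certifying the constraint given the past, with confidence $1-\sqrt\Delta$, costs $\Omega(\Delta^{1/3})$.
4. **The role of structure.** For linear models with a scalar outcome, we give a graphical form of the dichotomy. It yields an instance in which observing intermediate variables improves the exponent over every policy that ignores them.

**Organization.** Sec. 2 sets up the model. Sec. 3 gives the formulation, the algorithm and the theorems. Sec. 4 discusses related work, Sec. 5 works out two examples, and Sec. 6 concludes. Proofs are in the appendices.

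## 2 Preliminaries

We use the structural rehearsal model (SRM) of [2, 3]. In round $t$, a context $x_t$ is drawn independently from a finite set, with known probabilities $q_x>0$. Intermediate variables $\mathbf Z$ and outcomes $\mathbf Y$ are then generated along a known graph. An unaltered variable obeys

$$V_j=\varphi_j(x_t,\mathrm{PA}_j)^\top\theta_t+\text{noise},\qquad \theta_t\in\mathbb R^d .$$

The features $\varphi_j$ are known and smooth, with bounded derivatives of every positive order. Linear SRMs are a special case. The noise is centered Gaussian with known nonsingular covariance. It is independent across rounds and may be correlated within bi-directional cliques.

An *alteration* $a=(I,z)$ fixes the variables $I\subseteq\mathbf Z$ at values $z$. Its cost is $c(a)=\sum_{i\in I}w_i(z_i-z_i^0)^2$, where $w_i>0$. There are two kinds of context.

- In an *alarm* context, the menu $\mathcal A_x$ has one compact box of values for each permitted set $I$. At least one context is an alarm.
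- In a *quiet* context, nothing is altered and no guarantee is required.

After whitening each clique, the observed unaltered variables satisfy

$$U_t=\Phi_t\theta_t+\varepsilon_t,\qquad \varepsilon_t\sim N(0,\mathrm{Id}),\tag{1}$$

where each row of $\Phi_t$ is a known function of $x_t$, $a_t$ and the earlier coordinates of $U_t$. For a measurable desired region $\mathcal S$, write

$$p(\theta,x,a)=\mathbb P_\theta(\mathbf Y\in\mathcal S\mid x,a),\qquad J(\theta,x,a)=\mathbb E_\theta[\Phi^\top\Phi\mid x,a].$$

These are the success probability and the Fisher information.

## 3 The proposed approach

### 3.1 Formulation

The parameters stay in a known compact convex set $\Theta$ with nonempty interior. An oracle that knows $\theta$ pays

$$c^*(\theta,x)=\min\{c(a):a\in\mathcal A_x,\ p(\theta,x,a)\ge\tau\}$$

in an alarm context, and zero in a quiet one. We consider two classes of deterministic paths in $\Theta$.

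- $\mathcal E_\infty(\Delta)$ requires $|\theta_{t+1}-\theta_t|\le\Delta$ for all $t$. This is the type of drift bound used in [3].
- $\mathcal E_2(\Delta)$ requires $\limsup_T T^{-1}\sum_{t\le T}|\theta_{t+1}-\theta_t|^2\le\Delta^2$, with every step at most $\Delta\log(1/\Delta)$.

A policy may randomize, and knows everything except the path. Its history includes its past random draws. It is *valid* for a class if there is $t_0$ such that

$$\mathbb P(\mathbf Y_t\in\mathcal S\mid x_t=x)\ge\tau\tag{2}$$

for all paths in the class, all $t\ge t_0$ and all alarm contexts $x$. The probability is under the true path and averages over the history. The *price* of the class is

$$\mathrm{Price}(\mathcal E)=\inf_{\text{valid}}\ \sup_{\mathcal E}\ \limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\,[c(a_t)-c^*(\theta_t,x_t)].$$

**Assumption 3.1.** For each $\theta\in\Theta$ and alarm context $x$, there is $\lambda=\lambda(\theta,x)>0$ such that $c-\lambda p(\theta,x,\cdot)$ has a unique minimizer $a^*(\theta,x)$ on $\mathcal A_x$. This minimizer is interior to its box, has positive cost and satisfies $p=\tau$. The Hessian $H_x$ of $c-\lambda p$ in $z$ is positive definite there.

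Then $a^*$ is the oracle's alteration. Appendix A.2 gives a sufficient condition for linear SRMs. Define the *gap*

$$R(\theta,x,a)=c(a)-c^*(\theta,x)-\lambda(\theta,x)\,(p(\theta,x,a)-\tau)\ \ge0,$$

with $R=\lambda=0$ and $a^*$ empty in quiet contexts. The expected excess cost in round $t$ is

$$\mathbb E R(\theta_t,x_t,a_t)+\sum_xq_x\lambda(\theta_t,x)\big(\mathbb P(\mathbf Y_t\in\mathcal S\mid x_t=x)-\tau\big).\tag{3}$$

A *design* $\nu$ is a finitely supported nonnegative measure on pairs $(x,a)$. We write $R(\theta,\nu)$ and $J(\theta,\nu)$ for integrals against it. The oracle's design $\nu^*_\theta$ gives mass $q_x$ to $(x,a^*(\theta,x))$. The directions that its data cannot see form the subspace

$$\mathcal N(\theta)=\ker J(\theta,\nu^*_\theta).$$

**Assumption 3.2.** (a) Some design $\bar\nu$ has $J(\theta,\bar\nu)\succ0$ on $\Theta$. (b) The dimension $r$ of $\mathcal N(\theta)$ is constant on $\Theta$. (c) Some $c^*(\cdot,x)$ is not constant on $\Theta$.

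An instance satisfying both assumptions is called *regular*.

**Definition 3.3.** A regular instance is *self-revealing* if $D_\theta a^*(\theta,x)v=0$ for all $\theta\in\Theta$, $v\in\mathcal N(\theta)$ and alarm contexts $x$. Otherwise it is *blind*.

### 3.2 The AUF-PFC algorithm

AUF-PFC **p**robes, **f**ilters and **c**alibrates. It learns the direction of the alteration slowly and corrects its size quickly.

#### 3.2.1 Probing and filtering

Rounds are grouped into batches of length $w$. Before batch $i$, the algorithm fixes a design $\nu_i$ of small mass and an estimate $\hat\theta_i$. At relative position $\rho\in\{0,1/w,\dots,1-1/w\}$ in that batch, it uses

$$e_t=(1-\rho)\nu_{i-1}+\rho\nu_i,\qquad b_t(x)=(1-\rho)a^*(\hat\theta_{i-1},x)+\rho\,a^*(\hat\theta_i,x).$$

The interpolation is well defined because the oracle's altered set does not depend on $\theta$ (Appendix A.1).

#### 3.2.2 Calibration

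Each alarm context has a multiplier $\ell(x)\in[1-\gamma_0,1+\gamma_0]$ that rescales the alteration, where $\gamma_0$ is a small constant. The multiplier is driven towards the success probability $\tau'=\tau+C_0\eta$, where $\eta$ is a step size and $C_0$ is a large constant.

#### 3.2.3 AUF-PFC

**Algorithm 1.** Initialize arbitrarily. In round $t$:

1. Observe $x=x_t$. With probability $e_t(x,a)/q_x$, play $a$ and mark the round as a *probe*.
2. If the round is not a probe, play $z^0+\ell(x)(b_t(x)-z^0)$, or nothing if $x$ is quiet.
3. If $x$ is an alarm, add $\eta(\tau'-\mathbf 1\{\mathbf Y_t\in\mathcal S\})$ to $\ell(x)$ and clip it to its range.
4. At the end of batch $i$, let $\tilde\theta_i$ be a least-squares fit of (1) to the probes of that batch.

*Tuning A* is for self-revealing instances. It fits over $\Theta$ and takes

$$w=\lceil\Delta^{-3/4}\rceil,\quad \eta=\Delta^{1/2},\quad \hat\theta_i=\tilde\theta_{i-1},\quad \nu_i=\Delta^{1/2}\bar\nu+\Delta^{1/4}\nu^*_{\hat\theta_i}.$$

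*Tuning B* uses a design $\nu$, a mesh $h>0$ and a *filter* $G$. A filter is a compactly supported Lipschitz matrix function on $[0,\infty)$ with $G(0)=\mathrm{Id}$. This tuning fits over a small compact convex neighborhood $\Theta^+$ of $\Theta$ and takes

$$w=\lceil h\Delta^{-4/5}\rceil,\quad\eta=\Delta^{9/20},\quad\nu_i=\Delta^{2/5}\nu,$$

$$\hat\theta_i=\mathrm{Proj}_{\Theta^+}\sum_{j\ge1}\big(G(jh-h)-G(jh)\big)\tilde\theta_{i-j}.$$

The pair $(\nu,G)$ is occasionally reselected from a finite list, as specified in Appendix B.3.

### 3.3 Theoretical results

All results concern a fixed regular instance as $\Delta\to0$. Constants may depend on the instance.

**Theorem 3.4 (Dichotomy).** *For every regular instance,*

$$\mathrm{Price}(\mathcal E_\infty(\Delta))\asymp\begin{cases}\Delta^{1/2}&\text{if it is self-revealing},\\ \Delta^{2/5}&\text{if it is blind}.\end{cases}$$

*AUF-PFC is valid and attains these rates with Tunings A and B, respectively.*

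Both rates are smaller than $\Delta^{1/3}$, the usual error in tracking a drifting parameter. The reason is that only the bias of the success probability enters (2). Its fluctuations raise the cost only at second order.

To state the exact constant, let $N$ be a matrix whose columns form an orthonormal basis of $\mathcal N(\theta)$. Put

$$Q=\tfrac12\sum_xq_x(D_\theta a^*)^\top H_xD_\theta a^*,\qquad B=(N^\top QN)^{1/2}.$$

With $\widehat G(\omega)=\int_0^\infty G(u)e^{-\mathrm i\omega u}du$, define

$$\kappa(\theta)=\inf_{\nu,G}\Big\{R(\theta,\nu)+\int_0^\infty\|BG'(u)M^{-1/2}\|_F^2\,du+\sup_\omega\|B\widehat G(\omega)\|_{\rm op}^2\Big\}.\tag{4}$$

The infimum is over $r\times r$ filters and designs with $M=N^\top J(\theta,\nu)N\succ0$. If $r=0$, set $\kappa=0$. The three terms are the costs of probing, of noise, and of lagging behind the drift.

**Theorem 3.5 (Exact price).** *For every regular instance,*

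$$\lim_{\Delta\to0}\Delta^{-2/5}\,\mathrm{Price}(\mathcal E_2(\Delta))=\sup_{\theta\in\Theta}\kappa(\theta).$$

*The limit is finite. It is positive exactly when the instance is blind.*

One might instead enforce the constraint through confidence sets. Call a policy *certified* if there is $t_0$ such that, for all paths in $\mathcal E_\infty(\Delta)$, all $t\ge t_0$ and all alarm contexts $x$,

$$\mathbb P(\mathbf Y_t\in\mathcal S\mid\text{history},x_t=x)\ge\tau\quad\text{with probability at least }1-\sqrt\Delta.$$

**Theorem 3.6.** *In a regular instance, let $\theta$ be interior to $\Theta$, with $\nabla_\theta c^*(\theta,x)\neq0$ for some $x$. There is $c>0$ such that, for small $\Delta$, in every sufficiently late round of the constant path $\theta_t\equiv\theta$:*

*(a) every policy valid for $\mathcal E_\infty(\Delta)$ has expected excess cost at least $c\Delta^{1/2}$;*

*(b) every certified policy has expected excess cost at least $c\Delta^{1/3}$.*

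Du et al. use an online ensemble to adapt their estimates to an unknown speed. Part (a) limits such adaptation for decisions: a policy pays for the speed that it guards against, whether or not that speed occurs.

Finally, consider linear SRMs in which every coefficient is a separate coordinate of $\theta$. Let $\mathcal C_j$ be the span of the functions of $x$ in the equation of $V_j$. Assume that it contains the constants, so that every equation has an intercept.

**Proposition 3.7.** *Consider a regular linear SRM of this kind.*

*(a) If it has a quiet context, it is self-revealing.*

*(b) Suppose that all contexts are alarms, $Y$ is scalar, and the oracle always alters the same set $I$. Suppose that, throughout $\Theta$, each member of $I$ and each ancestor of $Y$ in the altered graph has a nonzero total effect on $Y$ in that graph. Then $a^*(\theta,x)=z^0+g(x)W^{-1}b$ for a scalar function $g$, where $W=\mathrm{diag}(w_i)$ and $b$ lists the total effects of $I$.*

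*The instance is blind if and only if $|I|\ge2$ and some unaltered ancestor $V_j$ of $Y$ in that graph, possibly $Y$ itself, has either*

- *at least two altered parents, or*
- *one altered parent, and $g\in\mathcal C_j$ for some $\theta\in\Theta$.*

## 4 Related work

**Rehearsal learning.** The framework comes from [1, 2], and the drifting minimal-cost problem from [3]. Later work treats nonlinear mechanisms [4] and optimal decisions under additional structural conditions [5]. To our knowledge, no earlier result bounds the excess cost under drift subject to (2).

**Decisions under drift.** The exponent $1/3$ is standard for finitely many arms [6]. The tension between probing and tracking appears in dynamic pricing [7], and Luo, Gupta and Kolar [8] obtain the exponent $2/5$ for linear-quadratic control. That exponent is therefore not new. These works have no chance constraint and give no sharp constant. Our notion of blindness adapts the uninformativeness condition of Ziemann and Sandberg [9] for stationary control. Pricing information by the gap follows Graves and Lai [10].

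**Validity under distribution shift.** The calibration step is the update of Gibbs and Candès [11]. They bound the mean squared deviation of the conditional coverage by the square root of the drift. We also need its bias to have that order in each round, which Lemma B.1 proves. See [12] for marginal coverage without exchangeability, and [13] for cube-root rates for training-conditional coverage. These papers observe the data passively. Sahu and Wells [14] prove a related limit on adaptation for inference in non-stationary bandits.

**Other related topics.** Gaussian least favorable priors for sharp constants go back to Pinsker [15]. Here the estimator must be causal, and the learner chooses its own information. The proof of Theorem 3.6(a) uses a $\chi^2$ bias–variance argument of the kind developed in [16]. The closed form below uses Bode's sensitivity integral [17].

## 5 Examples

In both examples, $\mathcal S=[0,\infty)$, the noises are independent standard normals, and the cost is $|z|^2$. All of $\mathbf Z$ is always altered, within a large box. Let $u_\tau$ be the standard normal $\tau$-quantile and $\phi$ the standard normal density.

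**The value of intermediate variables.** Let $X$ be uniform on $\{0,1\}$, let $\tau=0.9$, and let

$$V_j=\alpha_j+\beta_jZ_j+\varepsilon_j\ \ (j=1,2),\qquad Y=\mu_0+\mu_1X+\delta_1V_1+\delta_2V_2+\varepsilon_3 .$$

The variables $V_j$ are observed but cannot be altered. Let $\Theta$ be a small ball around $\alpha_j=\mu_0=0$, $\beta_j=\delta_j=1$, $\mu_1=-1$.

**Corollary 5.1.** *On $\mathcal E_\infty(\Delta)$, this instance has price $\Theta(\Delta^{1/2})$. Among policies that ignore $V_1,V_2$, the price is $\Omega(\Delta^{2/5})$.*

*Proof.* Assumption 3.1 holds by Appendix A.2. Each coordinate of $a^*$ differs between the two contexts, so $\mathcal N=\{0\}$. The instance is thus regular and self-revealing.

Now freeze $\alpha_j=0$ and $\delta_j=1$. A policy that ignores $V_1,V_2$ faces the model $Y=\mu_0+\mu_1X+\beta^\top z+\sqrt3\,\varepsilon$. This model is regular with $r=2$, and it is blind by Proposition 3.7. Apply Theorem 3.4 to both models. ∎

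The lower bound applies to every reinforcement learning method that sees only contexts, actions and outcomes.

**A closed form.** Take a single context and $Y=\alpha+\beta^\top z+\varepsilon$, with $z\in\mathbb R^k$, $k\ge2$ and $\theta=(\alpha,\beta)$. Let $D=u_\tau-\alpha$. Assume that $\beta\ne0$ and $0<D\phi(u_\tau)<2\tau-1$ on $\Theta$.

**Proposition 5.2.** *This instance is regular, and*

$$\kappa(\theta)=\frac{5}{(3\pi)^{2/5}}\,(k-1)^{4/5}\Big(\frac{D}{|\beta|^2}\Big)^{6/5}.$$

## 6 Conclusion

For regular rehearsal models, meeting the AUF constraint in the true environment costs order $\Delta^{1/2}$ or $\Delta^{2/5}$ per round. The exponent depends on whether the cheapest alteration reveals the changes that should move it.

The results have several limits. The graph, the noise covariance and the finite context distribution are known and fixed. Regularity excludes switches of the optimal altered set. The guarantee starts after a burn-in, and the bounds are asymptotic. The exact constant is proved for $\mathcal E_2$ only, and the designs that approach it are chosen by compactness, with no running-time claim. Continuous contexts and exact constants for $\mathcal E_\infty$ are left open.

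## A Discussion

### A.1 Consequences of the assumptions

**The model.** The map $\varepsilon\mapsto U$ is triangular and Lipschitz in both directions, and $\|\Phi\|\le C(1+|\theta|)^C(1+|\varepsilon|)$. So $U$ has a positive density whose derivatives in $(\theta,z)$ have Gaussian tails, locally uniformly. Hence $p$ and $J$ are smooth, and

$$\nabla_\theta p=\mathbb E[\mathbf 1\{\mathbf Y\in\mathcal S\}\Phi^\top\varepsilon].$$

A vector $v$ lies in $\ker J(\theta,x,a)$ exactly when $\Phi v=0$ almost everywhere. In particular, *this kernel does not depend on $\theta$*.

For one round and small $v$,

$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta+v})=\tfrac12v^\top Jv,\qquad\chi^2(\mathbb P_{\theta+v}\|\mathbb P_\theta)\le C|v|^2.\tag{5}$$

For the second bound, $\mathbb Ee^{4\varepsilon^\top\Phi v-8|\Phi v|^2}=1$. Cauchy–Schwarz then gives $\mathbb Ee^{2\varepsilon^\top\Phi v-|\Phi v|^2}\le(\mathbb Ee^{6|\Phi v|^2})^{1/2}\le1+C|v|^2$.

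**The optimum.** At $a^*$ we have $\nabla c=\lambda\nabla_zp\ne0$ and $p=\tau$. This system in $(z,\lambda)$ has a nonsingular Jacobian, since $H_x\succ0$. Its smooth local solution remains the unique global minimizer of $c-\lambda p$, by nondegeneracy and compactness.

Thus Assumption 3.1 extends to a neighborhood of a slightly larger compact convex set $\Theta^+$. There $a^*$ and $\lambda$ are smooth, the altered set is constant, and $\nabla_\theta c^*=-\lambda\nabla_\theta p$.

Let $\mathrm{dist}$ be the Euclidean distance within a box, and $1$ between different boxes. By compactness,

$$c\,\mathrm{dist}(a,a^*)^2\le R(\theta,x,a)\le C\,\mathrm{dist}(a,a^*)^2 .\tag{6}$$

By constant rank, the orthogonal projection $\Pi(\theta)$ onto $\mathcal N(\theta)$ is Lipschitz on $\Theta$. Likewise, the nonzero eigenvalues of $J(\theta,\nu^*_{\theta'})$ are bounded below for $\theta,\theta'\in\Theta$.

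### A.2 A sufficient condition for Assumption 3.1

Consider a linear SRM with one box, convex $\mathcal S$ and $\tau>1/2$. Suppose that an interior point of positive cost $c^*$ satisfies $\nabla c=\lambda\nabla_zp$, $p=\tau$ and

$$c^*<\lambda(\tau-\tfrac12).$$

Then Assumption 3.1 holds, even with the box replaced by the whole space. Indeed, Ehrhard's inequality [18] says that the normal quantile of $p$ is concave in $z$. So $c-\lambda p$ is strongly convex on the convex set $\{p\ge1/2\}$. Outside that set, $R\ge\lambda(\tau-1/2)-c^*>0$.

For a half-line, if the mean must be raised by $D$ standard deviations, the condition reads $D\phi(u_\tau)<2\tau-1$. In Corollary 5.1, $D<2$ and $\phi(u_\tau)<0.18$, so it holds.

## B Proofs

We write $X=O_L(y)$ if $\|X\|_{L^k}\le C_ky$ for every $k$, uniformly over paths and sufficiently late rounds. The symbol $\tilde O_L$ also allows powers of $\log(1/\Delta)$. An event is *overwhelming* if it fails with probability $O(\Delta^k)$ for every $k$. Throughout, $s=\Delta^{1/5}$.

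Given the past, the probes in different rounds of a batch are independent. Consider a group of probes with expected size $n\ge1$, and put $\Gamma=\sum\Phi_t^\top\Phi_t$ and $\xi=\sum\Phi_t^\top\varepsilon_t$. Conditionally on the past, $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=\mathbb E\Gamma$. Rosenthal's moment inequality gives

$$\Gamma-\mathbb E\Gamma=O_L(\sqrt n),\qquad\xi=O_L(\sqrt n).\tag{7}$$

### B.1 Calibration lemmas

**Lemma B.1.** *Let $F_t:[1-\gamma_0,1+\gamma_0]\to[0,1]$ be predictable functions with $|F_t'|,|F_t''|\le C$. Given the past, round $t$ is active with probability $q$, and an active round has a binary outcome $S_t$ with mean $F_t(\ell_t)$. In active rounds, $\ell_{t+1}$ is the clipped value of $\ell_t+\eta(\tau'-S_t)$. Otherwise $\ell_{t+1}=\ell_t$. Suppose that, from some round on:*

*(i) $\mathbb E\|F_{t+1}-F_t\|_{C^1}^2\le C\eta^4$;*

*(ii) on a predictable event of probability at least $1-C\eta^4$, we have $F_t'\ge\mu>0$ everywhere, and $F_t(r_t)=\tau'$ for some $r_t$ with $|r_t-1|\le\gamma_0/2$.*

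*Set $r_t=1$ off that event. For small $\eta$, after $O(\eta^{-1}\log\eta^{-1})$ further rounds,*

$$\mathbb E(\ell_t-r_t)^2\le C'\eta,\qquad|\mathbb EF_t(\ell_t)-\tau'|\le C'\eta,$$

*where $C'$ depends only on $C,q,\mu,\gamma_0$.*

*Proof.* Put $y_t=\ell_t-r_t$. Let $k_t=F_t'(r_t)$ on the event in (ii), and $k_t=\mu$ off it. By (i) and (ii), the increments of $r_t$ and $k_t$ are $O(\eta^2)$ in $L^2$. Clipping is non-expansive and all quantities are bounded, so

$$\mathbb Ey_{t+1}^2\le(1-2\eta q\mu)\mathbb Ey_t^2+O(\eta^2).$$

This proves the first bound.

Clipping changes a step by at most $\eta$, and occurs only if $|y_t|\ge\gamma_0/4$, which has probability $O(\eta)$. Also $\mathbb E|F_t(\ell_t)-\tau'-k_ty_t|=O(\eta)$. Hence

$$y_{t+1}=(1-\eta qk_t)y_t+\eta\zeta_t+u_t,\qquad\mathbb E|u_t|=O(\eta^2),$$

where $\zeta_t$ is a bounded martingale difference.

Let $n=\lceil(\eta q\mu)^{-1}\log\eta^{-1}\rceil$ and $k=k_{t-n}$. For $t-n\le j\le t$, Cauchy–Schwarz gives $\mathbb E|(k_j-k)y_j|=O(n\eta^{5/2})=O(\eta)$. We may therefore replace $k_j$ by $k$ in these steps, keeping $\mathbb E|u_j|=O(\eta^2)$. Unrolling gives

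$$y_t=(1-\eta qk)^ny_{t-n}+\sum_{j=t-n}^{t-1}(1-\eta qk)^{t-1-j}(\eta\zeta_j+u_j).$$

Multiply by $k$ and take expectations. The martingale terms vanish, because $k$ is known before round $t-n$. So $|\mathbb Eky_t|=O(\eta)$, and the second bound follows. ∎

For an alarm context, define

$$P_xv=v-\frac{\nabla_zp^\top v}{\nabla_zp^\top(a^*-z^0)}(a^*-z^0),$$

with derivatives taken at the oracle's alteration. The denominator equals $2c^*/\lambda>0$.

**Lemma B.2.** *Run Algorithm 1 with $\eta$ a fixed positive power of $\Delta$, and put $\delta_t(x)=b_t(x)-a^*(\theta_t,x)$. Suppose that $\delta_t=O_L(\Delta^{1/10})$ and that $e_t$ has mass $O(\sqrt\eta)$. Suppose that the increments of $\theta_t$, $b_t$ and $e_t$, the last in total variation, are $O_L(\eta^2)$.*

*Then the algorithm is valid for suitable $\gamma_0,C_0$ and small $\Delta$. For any $\gamma>0$, its expected excess cost in a late round is at most*

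$$\mathbb E\Big[R(\theta_t,e_t)+\sum_xq_x\Big(\frac{1+\gamma}2|H_x^{1/2}P_x\delta_t(x)|^2+C_\gamma|\delta_t(x)|^3\Big)\Big]+C_\gamma\eta .$$

*Proof.* Fix an alarm context. Let $F_t(\ell)$ be the success probability given the past and this context, with multiplier $\ell$ and with probing included. For small $\gamma_0$, all rescaled alterations lie in the box. Condition (i) of Lemma B.1 follows from smoothness.

Without probes and with $\delta_t=0$, we have $F_t(1)=\tau$ and $F_t'(1)=2c^*/\lambda$. So, for small $\gamma_0$, condition (ii) holds whenever $|\delta_t|$ is below a small constant. This event is overwhelming. Taking $C_0=C'$ gives validity, and bounds the second term of (3) by $O(\eta)$.

On the same event, $r_t-1=O(|\delta_t|+\sqrt\eta)$. Expanding $F_t(r_t)=\tau'$ shows that the rescaled alteration equals

$$a^*+P_x\delta_t+O\big(|\ell_t-r_t|+|\delta_t|^2+\sqrt\eta\big).$$

Off the event this is trivially true, since $|\delta_t|$ is then bounded below. Now use $R(\theta,x,a^*+v)\le\frac12v^\top H_xv+C|v|^3$ and $\mathbb E(\ell_t-r_t)^2=O(\eta)$. ∎

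### B.2 Proof for Theorem 3.4

The blind upper bound follows from Appendix B.3, since $\mathcal E_\infty(\Delta)\subseteq\mathcal E_2(\Delta)$. The self-revealing lower bound follows from Theorem 3.6(a) and Assumption 3.2(c). Neither of those proofs uses the present theorem. We prove the other two bounds.

**Self-revealing upper bound.** Use Tuning A. Let $\theta$ be the true parameter at the start of batch $i$, and put $v=\tilde\theta_i-\theta$. Split the probes into three groups according to their source: $\bar\nu$, $\nu^*_{\hat\theta_{i-1}}$ or $\nu^*_{\hat\theta_i}$. Their expected sizes $n_g$ have orders $\Delta^{-1/4}$, $\Delta^{-1/2}$ and $\Delta^{-1/2}$.

In each group, every $\Phi_t$ annihilates the kernel of that design's information matrix. By (7) and Appendix A.1, overwhelmingly $\Gamma_g\succeq cn_g\mathrm{Id}$ on the orthogonal complement of that kernel. Let $\Gamma=\sum_g\Gamma_g$. Comparing the squared errors of $\tilde\theta_i$ and $\theta$ gives, on this event,

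$$|\Gamma^{1/2}v|\le C\sum_g\frac{|\xi_g|}{\sqrt{n_g}}+2\Big(\sum_{\text{probes}}|\Phi_t(\theta_t-\theta)|^2\Big)^{1/2}=O_L(1).$$

Here we used $|\theta_t-\theta|=O(\Delta^{1/4})$. Since $v$ is bounded off the event,

$$v=O_L(\Delta^{1/8}),\qquad(\mathrm{Id}-\Pi(\hat\theta_i))v=O_L(\Delta^{1/4}).$$

The first bound, applied to the previous batch, gives $\hat\theta_i-\theta=O_L(\Delta^{1/8})$. Expand $a^*$ at $\hat\theta_i$, where its derivative vanishes on $\mathcal N(\hat\theta_i)$:

$$a^*(\tilde\theta_i,x)-a^*(\theta,x)=D_\theta a^*(\hat\theta_i,x)v+O_L(\Delta^{1/4})=O_L(\Delta^{1/4}).$$

Thus $\delta_t=O_L(\Delta^{1/4})$. The increments of $b_t$ and $e_t$ are $O_L(\Delta^{1/4}/w)=O_L(\eta^2)$. By (6), $\mathbb ER(\theta_t,e_t)=O(\Delta^{1/2})$. Lemma B.2 now gives validity and excess cost $O(\Delta^{1/2})$.

**Blind lower bound.** By continuity of $\Pi$, there are an interior $\theta$, a unit $v\in\mathcal N(\theta)$ and a context $x^\circ$ with $D_\theta a^*(\theta,x^\circ)v\neq0$. In each context, $v^\top J(\theta,x,a)v$ is smooth, nonnegative and zero at $a^*$. By (6), it is at most $CR(\theta,x,a)$.

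Let $w=\lfloor\Delta^{-4/5}\rfloor$, $\delta=w\Delta$ and $\theta'=\theta+\delta v$. Divide time into epochs of $3w$ rounds, and toss a fair coin for each. On outcome $0$ the path stays at $\theta$. On outcome $1$ it moves linearly to $\theta'$, stays there, and returns, taking $w$ rounds for each part.

Condition on the past. Let $L_0,L_1$ be the expected total gaps in the epoch under the two outcomes. By (5), the KL divergence from outcome $0$ to outcome $1$ is at most $C\delta^2L_0$. Since $w\delta^4\le1$, either $L_0\ge cw\delta^2$ or the two laws are within total variation $1/2$.

By (6), $R(\theta,x^\circ,a)+R(\theta',x^\circ,a)\ge c\delta^2$ for every $a$. In the second case, summing over the middle $w$ rounds gives $L_0+L_1\ge c'w\delta^2$. So the average gap under this prior is $\Omega(\delta^2)=\Omega(\Delta^{2/5})$.

By (3), the excess cost of a valid policy is at least its expected gap in late rounds. The reverse Fatou lemma transfers the bound from the prior to the supremum over paths. ∎

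### B.3 Proof for Theorem 3.5: upper bound

Using $\bar\nu$ and $G(u)=(1-u)_+\mathrm{Id}$ in (4) shows that $\kappa$ is bounded. Fix $\gamma>0$ and put $\bar\kappa=\sup_\Theta\kappa+\gamma$.

**Step 1: a finite list of designs and filters.** Let

$$\tilde Q(\theta)=\tfrac12\sum_xq_x(P_xD_\theta a^*)^\top H_xP_xD_\theta a^*.$$

For $v\in\mathcal N(\theta)$, we have $\Phi v=0$ at $a^*$, so $\nabla_\theta p^\top v=0$. Differentiating $p(\theta,x,a^*)=\tau$ gives $\nabla_zp^\top D_\theta a^*v=0$. Therefore $N^\top\tilde QN=B^2$.

For a $d\times d$ filter $G$ and a design with $J(\theta,\nu)\succ0$, define

$$\alpha=R(\theta,\nu)+\int\|\tilde Q^{1/2}G'J(\theta,\nu)^{-1/2}\|_F^2,\qquad\beta=\sup_\omega\|\tilde Q^{1/2}\widehat G(\omega)\|_{\rm op}^2 .$$

Take a nearly optimal pair $(\nu^\circ,G^\circ)$ in (4), and set

$$\nu=\nu^\circ+A\nu^*_\theta,\qquad G(u)=NG^\circ(u)N^\top+(1-u/u_0)_+(\mathrm{Id}-NN^\top).$$

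The added design has zero gap, and $J(\theta,\nu)^{-1}\to NM^{-1}N^\top$ as $A\to\infty$. Choosing $u_0$ small and then $A$ large gives $\alpha+\beta<\bar\kappa$.

Replacing $(\nu,G)$ by $(y^{-1/2}\nu,G(\cdot/y))$ turns $(\alpha,\beta)$ into $(y^{-1/2}\alpha,y^2\beta)$. Their sum is smallest when their ratio is $4:1$. We can thus arrange that

$$\alpha<4\bar\kappa/5,\qquad\beta<\bar\kappa/5.\tag{8}$$

If $\tilde Q=0$, simply take $y$ large.

For a fixed pair, (8) is an open condition on $\theta$. By compactness there are a finite list of pairs and a radius such that, on each ball of that radius centered in $\Theta$, some listed pair satisfies (8).

Group the batches into *stages* of $\lceil\Delta^{-1/10}\rceil$ batches. At the start of a stage, select the pair for the ball centered at the latest $\tilde\theta_i$, projected onto $\Theta$.

**Step 2: batch estimates.** Let $\bar\theta_i$ be the mean of $\theta_t$ over batch $i$. A batch has of order $s^{-2}$ probes, and $|\theta_t-\bar\theta_i|=O(s\log(1/\Delta))$ within it. By (7), overwhelmingly $\Gamma^{-1}=O(s^2)$, and the unconstrained fit is

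$$\bar\theta_i+\Gamma^{-1}\xi+\Gamma^{-1}\sum_{\text{probes}}\Phi_t^\top\Phi_t(\theta_t-\bar\theta_i).$$

So $\tilde\theta_i-\bar\theta_i=\tilde O_L(s)$. Overwhelmingly, the restrictions to $\Theta^+$ are inactive and the selected pair satisfies (8) throughout the stage. It follows that $\delta_t=\tilde O_L(s)$, and that the increments of $b_t$ and $e_t$ are $\tilde O_L(\Delta)$. Lemma B.2 therefore applies.

Suppose that the design is constant during the batch. The last sum above has mean

$$s^2\sum_t\big(J(\theta_t,\nu)-J(\bar\theta_i,\nu)\big)(\theta_t-\bar\theta_i).$$

This mean and, by Rosenthal's inequality, the fluctuation around it are both $\tilde O_L(1)$. Hence

$$\tilde\theta_i=\bar\theta_i+\zeta_i+\tilde O_L(s^2),\qquad\zeta_i=(\mathbb E\Gamma)^{-1}\xi .$$

The $\zeta_i$ are martingale differences with covariance $(s^2/h)(J(\theta,\nu)^{-1}+o(1))$. Here and below, $\theta$ is the true parameter at the start of the stage.

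**Step 3: the filter.** Put $G_j=G(jh)$ and $d_i=\bar\theta_i-\bar\theta_{i-1}$. Except in the first $O(1/h)$ batches of a stage, summation by parts gives

$$\hat\theta_i-\bar\theta_i=\sum_{j\ge1}(G_{j-1}-G_j)\zeta_{i-j}-\sum_{j\ge0}G_jd_{i-j}+\tilde O_L(s^2).$$

The exceptional batches contribute $o(s^2)$ to the average cost. So does freezing $\tilde Q$ and $R$ at $\theta$, because the parameter moves by $O(\Delta^{1/10}\log(1/\Delta))$ in a stage.

Given the start of the stage, the first sum is centered and the second is deterministic. Their mean squares, weighted by $\tilde Q$, therefore add. By Cauchy–Schwarz on each interval of length $h$, the first sum and the probes together cost at most $(\alpha+o(1))s^2$.

For the second sum, note that

$$\sup_\omega\Big\|h\sum_j\tilde Q^{1/2}G_je^{-\mathrm i\omega jh}\Big\|_{\rm op}\le\sqrt\beta+O(\sqrt h).$$

For $|\omega|\le h^{-1/2}$ this is a Riemann sum estimate. For $h^{-1/2}\le|\omega|\le\pi/h$, summation by parts bounds the norm by $O(1/|\omega|)$.

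Cauchy–Schwarz also shows that the long-run mean of $|d_i|^2$ is at most $w^2\Delta^2=(1+o(1))h^2s^2$. Apply Parseval's identity within each stage and use (8). The long-run weighted mean square of the second sum is at most $(\bar\kappa/5+O(\sqrt h)+o(1))s^2$.

**Step 4: conclusion.** Let $v_t=(1-\rho)\hat\theta_{i-1}+\rho\hat\theta_i-\theta_t$. Then $\delta_t=D_\theta a^*v_t+\tilde O_L(s^2)$. The quadratic term in Lemma B.2 thus has mean $(1+\gamma)\mathbb E\,v_t^\top\tilde Qv_t+o(s^2)$.

The vector $v_t$ is a convex combination of $\hat\theta_{i-1}-\bar\theta_{i-1}$ and $\hat\theta_i-\bar\theta_i$, plus a term of long-run mean square $O(w^2\Delta^2)$. The long-run excess cost is therefore at most

$$\big((1+\gamma)^2\bar\kappa+C_\gamma\sqrt h+o(1)\big)s^2 .$$

Let $\Delta\to0$, then $h\to0$, then $\gamma\to0$. ∎

### B.4 Proof for Theorem 3.5: lower bound

Fix $\theta^\circ\in\Theta$, and evaluate $N,Q,B,\kappa$ there. We may assume $r\ge1$. For a symmetric $r\times r$ matrix $M$, define the price of information

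$$\psi(M)=\inf\{R(\theta^\circ,\nu):N^\top J(\theta^\circ,\nu)N\succeq M\}.$$

This function is finite, monotone and sublinear. Hence $\psi(M)=\max_{\Psi\in\mathcal P}\mathrm{tr}(\Psi M)$ for a compact set $\mathcal P$ of positive semidefinite matrices. Formula (4) is unchanged if we minimize over $M\succ0$ with $\psi(M)$ in place of $R(\theta^\circ,\nu)$.

**Lemma B.3.** *Fix $\gamma>0$. For all $\theta,m\in\Theta$ close enough to $\theta^\circ$, all $\Psi\in\mathcal P$ and all $(x,a)$,*

$$\mathrm{tr}\big(\Psi N^\top\Pi(m)J(\theta,x,a)\Pi(m)N\big)\le(1+\gamma)R(m,x,a).$$

*Proof.* In quiet contexts both sides vanish. In alarm contexts both sides are nonnegative and vanish at $a^*(m,x)$, so their gradients in $z$ vanish there too.

At $\theta=m=\theta^\circ$, the inequality holds with $\gamma=0$ by the definition of $\psi$. So the right side minus the left has Hessian at least $\gamma H_x$ at $a^*(\theta^\circ,x)$. By continuity and compactness of $\mathcal P$, the difference is convex on a fixed small ball around this point, for all nearby $\theta,m$. It is therefore nonnegative on the ball.

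Outside the ball, $R$ is bounded below, and continuity suffices. ∎

Next we construct a hard prior. Let $n=\lceil h^{-7/4}\rceil$. Let $(g_1,\dots,g_n)\in(\mathbb R^r)^n$ be centered Gaussian with covariance $\Sigma$, and put $f_i=g_1+\dots+g_i$. Let $y_i$ be $f_i$ plus independent Gaussian noise of precision $hM_i$. Define

$$\mathcal B(M_1,\dots,M_n)=\frac1n\sum_i\mathrm{tr}\big(B^2\,\mathrm{Cov}(f_i\mid y_1,\dots,y_i)\big).$$

This function extends continuously to $M_i\succeq0$.

**Lemma B.4.** *The function $\mathcal B$ is convex. For small $h$ there is $\Sigma$ with $\mathrm{tr}\,\Sigma\le nh^2$ such that, for all $M_i\succeq0$,*

$$\frac1n\sum_i\psi(M_i)+\mathcal B(M_1,\dots,M_n)\ge\kappa-Ch^{1/4}.$$

*Proof.* It suffices to treat $M_i\succ0$. For an estimator $\hat f_i=\sum_{j\le i}K_{ij}y_j$, put

$$\mathcal L(M,K,\Sigma)=\frac1n\sum_i\big(\psi(M_i)+\mathbb E|B(\hat f_i-f_i)|^2\big).$$

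The map $(K,M)\mapsto\|BKM^{-1/2}\|_F^2$ is jointly convex and positively homogeneous. So the estimation term is convex in $(M,K)$, and its minimum over $K$, which is $\mathcal B$, is convex.

Also, $\mathcal L$ is affine in $\Sigma$, which ranges over a compact convex set. Sion's minimax theorem [19] lets us exchange $\max_\Sigma$ and $\inf_{M,K}$. It remains to show that $\max_\Sigma\mathcal L\ge\kappa-Ch^{1/4}$ for every $(M,K)$. We may assume that this maximum is at most $\kappa$.

For $j\le i$, put $T_{ij}=\mathrm{Id}-\sum_{l=j}^iK_{il}$. Let $\mathbf T$ be the block lower triangular matrix $(BT_{ij})$. The noise-free part of $f_i-\hat f_i$ is $\sum_jT_{ij}g_j$, so

$$\max_\Sigma\mathcal L=\frac1n\sum_j\psi(M_j)+\frac1{nh}\sum_{j\le i}\|BK_{ij}M_j^{-1/2}\|_F^2+h^2\|\mathbf T\|_{\rm op}^2.\tag{9}$$

We average the rows into one time-invariant filter. Let $G$ be piecewise linear on the grid $h\mathbb N$, with

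$$G(0)=\mathrm{Id},\qquad G(kh)=\frac1n\sum_{i=k}^nT_{i,i+1-k}\quad(k\ge1).$$

Put $M_0=h^{-3/2}\mathrm{Id}$ and $\bar M=\frac1n\sum_{j=0}^nM_j$. We compare the terms of (4) at $(\bar M,G)$ with those of (9).

*Probing.* By sublinearity, $\psi(\bar M)$ exceeds the first term of (9) by at most $\psi(M_0)/n=O(h^{1/4})$.

*Noise.* Set $K_{i0}=T_{i1}$ for $1\le i\le n$, and set all other undefined blocks to zero. Then

$$G(kh-h)-G(kh)=\frac1n\sum_{j=0}^nK_{j+k-1,j}.$$

By convexity and homogeneity, $\int\|BG'\bar M^{-1/2}\|_F^2$ exceeds the second term of (9) by at most

$$\frac{h^{1/2}}n\sum_i\|BT_{i1}\|_F^2\le\frac{h^{1/2}r\|\mathbf T\|^2_{\rm op}}{n}=O(h^{1/4}).$$

*Lag.* Let $E$ be the isometry $v\mapsto n^{-1/2}(e^{\mathrm i\omega hj}v)_{j\le n}$. Then

$$B\sum_{k\ge1}G(kh)e^{-\mathrm i\omega kh}=e^{-\mathrm i\omega h}E^*\mathbf TE .$$

Each hat function of the interpolation has Fourier transform bounded by $h$. Hence $\|B\widehat G(\omega)\|_{\rm op}\le h\|\mathbf T\|_{\rm op}+h\|B\|_{\rm op}$.

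Adding the three comparisons gives $\kappa\le\max_\Sigma\mathcal L+O(h^{1/4})$. ∎

**The random environment.** Fix $\gamma$ and $h$. Terms $o(\cdot)$ refer to $\Delta\to0$, and the constants $C_\gamma$ do not depend on $h$. By convexity, $\Theta$ contains a ball $\mathcal U$ of radius $c\Delta^{1/10}$ whose center $\theta_\Delta$ is within $O(\Delta^{1/10})$ of $\theta^\circ$.

An *epoch* has $n$ blocks of $w=\lceil hs^{-4}\rceil$ rounds. Draw $f_1,\dots,f_n$ as in Lemma B.4, and independent standard Gaussian vectors $\zeta_i\in\mathbb R^d$. Set

$$\pi_0=0,\qquad\pi_i=sNf_i+\Delta^{1/4}\zeta_i,\qquad d_i=\pi_i-\pi_{i-1}.$$

Starting from a point $\vartheta$, the path in block $i$ runs linearly from $\vartheta+\pi_{i-1}$ to $\vartheta+\pi_i$. Write it as $\theta_t=\vartheta+\sum_j\chi_j(t)\pi_j$, with hat weights $\chi_j$. The small terms $\zeta_i$ will absorb the rotation of $\mathcal N(\theta)$. We have

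$$\sum_i\mathbb E|d_i|^2\le(1+o(1))nh^2s^2.\tag{10}$$

A *cycle* starts at $\theta_\Delta$, runs $L=\lceil\Delta^{-1/20}\rceil$ independent epochs, and returns linearly to $\theta_\Delta$ in $\lceil L^{3/4}s^{-4}\rceil$ rounds. The return takes a vanishing fraction of the cycle.

By Gaussian tails, overwhelmingly the path stays within $L^{3/4}s=o(\Delta^{1/10})$ of $\theta_\Delta$, and all steps are at most $\Delta\log(1/\Delta)$. The return then has speed at most $\Delta$. If either condition fails, replace the cycle by a constant path.

Concatenate independent cycles. By (10) and the strong law, the path lies almost surely in $\mathcal E_2((1+\gamma)\Delta)$.

Extend $R$ to all $\theta\in\mathbb R^d$ with a smooth nonnegative cutoff that equals one near $\Theta$. The replacement changes the average expected gap by less than any power of $\Delta$, so we analyze an unmodified epoch. We condition on everything before it, with $|\vartheta-\theta_\Delta|\le L^{3/4}s$.

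By (1), the posterior is Gaussian under any policy. Let $m_t$ and $C_t$ be the posterior mean and covariance of $\theta_t$ before round $t$. Let $\mathbb E^{(i)}$ denote expectation given the data through block $i$, and let $\mathrm{avg}$ denote the average over the rounds of the epoch.

The path and all its posterior means are $\vartheta+O_L(s)$, so overwhelmingly they lie in $\mathcal U$. The complementary events are negligible below, since $J$ grows polynomially in $\theta$.

**Step 1: splitting the gap.** The posterior covariance is at most the prior covariance, so $C_t=O(s^2)$. Given the past and $(x_t,a_t)=(x,a)$, the mean of $R(\theta_t,x,a)$ is

$$R(m_t,x,a)+\tfrac12\mathrm{tr}\big(\nabla_\theta^2R(m_t,x,a)C_t\big)+O(s^3).$$

If $R(m_t,x,a)\le s$, then (6) shows that the Hessian equals $(D_\theta a^*)^\top H_xD_\theta a^*+o(1)$, evaluated at $\theta^\circ$. If $R(m_t,x,a)>s$, the same substitution has error $O(s^2)\le O(s)R(m_t,x,a)$. Since $x_t$ is independent of $C_t$,

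$$\mathrm{avg}\,\mathbb ER(\theta_t,x_t,a_t)\ge(1-o(1))\Lambda+\mathrm{avg}\,\mathbb E\,\mathrm{tr}(QC_t)-o(s^2),\tag{11}$$

where $\Lambda=\mathrm{avg}\,\mathbb ER(m_t,x_t,a_t)$.

**Step 2: the remaining uncertainty.** Let $\check m_j=\vartheta+\mathbb E^{(j-1)}\pi_j$. Put $N_j=\Pi(\check m_j)N$ if $\check m_j\in\mathcal U$, and $N_j=N$ otherwise. Then $\|N_j-N\|=O(\Delta^{1/10})$. Define

$$\Gamma_j=\sum_t\chi_j(t)\Phi_t^\top\Phi_t,\qquad hM_j=s^2N_j^\top\Gamma_jN_j+C_1\Delta^{1/10}\mathrm{Id},$$

with $C_1$ large. By convexity of the square, the information from the first $i$ blocks, as a quadratic form in $\pi$, is at most $\sum_{j\le i}\pi_j^\top\Gamma_j\pi_j$.

Write $(g_1,\dots,g_n)=\Sigma^{1/2}u$ with $u$ standard Gaussian. The variational formula for an inverse matrix shows that the posterior variance of $v^\top f_i$ after block $i$ is at least

$$\sup_{u,\zeta}\Big\{2v^\top f_i-|u|^2-|\zeta|^2-\sum_{j\le i}\pi_j^\top\Gamma_j\pi_j\Big\}.$$

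Choose $\zeta_j=s\Delta^{-1/4}(N_j-N)f_j$ for $j\le i$, and $\zeta_j=0$ otherwise. Then $\pi_j=sN_jf_j$ and $|\zeta_j|^2\le C_1\Delta^{1/10}|f_j|^2$ for $j\le i$. The supremum is therefore at least

$$\sup_u\Big\{2v^\top f_i-|u|^2-\sum_{j\le i}hf_j^\top M_jf_j\Big\}.$$

This is the posterior variance in the experiment of Lemma B.4. Jensen's inequality gives

$$\frac1n\sum_i\mathbb E|B(f_i-\mathbb E^{(i)}f_i)|^2\ge\mathcal B(\mathbb EM_1,\dots,\mathbb EM_n).$$

In block $i$, the vector $\theta_t-\vartheta-sNf_i$ has norm at most $|d_i|+\Delta^{1/4}|\zeta_i|$. Conditioning on the whole block can only reduce the mean squared error. By (10),

$$\mathrm{avg}\,\mathbb E\,\mathrm{tr}(QC_t)\ge s^2\big((1-\gamma)\mathcal B(\mathbb EM_1,\dots,\mathbb EM_n)-C_\gamma h^2-o(1)\big).\tag{12}$$

**Step 3: the cost of the information.** The extended $R$ is nonnegative with bounded Hessian in $\theta$, so $|\nabla_\theta R|\le C\sqrt R$. Thus

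$$R(\check m_j,x,a)\le(1+\gamma)R(m_t,x,a)+C_\gamma|m_t-\check m_j|^2 .$$

The matrix $N_j$ is known before every round with $\chi_j(t)>0$. Apply Lemma B.3 with a $\Psi$ that attains $\psi(\mathbb EM_j)$, and sum over $j$. This gives

$$\frac{s^2}n\sum_j\psi(\mathbb EM_j)\le(1+\gamma)^3\Lambda+C_\gamma\,\mathrm{avg}\sum_j\chi_j(t)\mathbb E|m_t-\check m_j|^2+o(s^2).\tag{13}$$

To bound the middle term, set $\mathbb E^{(n+1)}=\mathbb E^{(n)}$. For $t$ in block $i\in\{j,j+1\}$,

$$\mathbb E|m_t-\check m_j|^2\le2\mathbb E|d_i|^2+2\mathbb E|(\mathbb E^{(j+1)}-\mathbb E^{(j-1)})\pi_j|^2 .$$

Since $\pi_j=\sum_{l\le j}d_l$, Cauchy–Schwarz and orthogonality of martingale increments give

$$\sum_j\mathbb E|(\mathbb E^{(j+1)}-\mathbb E^{(j-1)})\pi_j|^2\le n\sum_{l,j}\mathbb E|(\mathbb E^{(j+1)}-\mathbb E^{(j-1)})d_l|^2\le2n\sum_l\mathbb E|d_l|^2 .$$

By (10), the middle term of (13) is at most $C_\gamma nh^2s^2\le C_\gamma' h^{1/4}s^2$.

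**Conclusion.** Combine (11)–(13) with Lemma B.4. Under the prior, every policy has average expected gap at least

$$\big((1-3\gamma)\kappa-C_\gamma h^{1/4}-o(1)\big)s^2 .$$

By (3) and the reverse Fatou lemma, this bounds $\mathrm{Price}(\mathcal E_2((1+\gamma)\Delta))$ from below. Let $\Delta\to0$, then $h\to0$, then $\gamma\to0$, and take the supremum over $\theta^\circ$.

If the instance is self-revealing, then $B=0$ and so $\kappa=0$. If it is blind, the limit is positive by the lower bound in Appendix B.2. ∎

### B.5 Proof for Theorem 3.6

Since $\nabla_\theta c^*=-\lambda\nabla_\theta p$, there is a unit $v$ with $\nabla_\theta p(\theta,x,a^*)^\top v=-g_0<0$. For a window $w$, put $\delta=w\Delta$ and $\theta'=\theta+\delta v$.

Fix a late round $t$. Compare the constant path with the path that leaves $\theta$ in round $t-w$, moves linearly, and stops at $\theta'$ in round $t$. By (5), the $\chi^2$ divergence of the second history from the first is at most $(1+C\delta^2)^w-1$.

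Let $A$ be the alteration that the policy would choose in round $t$ in context $x$. Put

$$f=p(\theta,x,A)-\tau,\qquad f'=p(\theta',x,A)-\tau,\qquad R_A=R(\theta,x,A).$$

Smoothness and (6) give

$$f'\le f-g_0\delta+C\delta\sqrt{R_A}+C\delta^2,\qquad f'^2\le C(R_A+\delta^2).\tag{14}$$

Expectations below are under the constant path.

**(a)** Take $w=\lceil\Delta^{-1/2}\rceil$, so that the $\chi^2$ divergence is $O(\delta)$. Validity on the moving path and Cauchy–Schwarz give

$$0\le\mathbb Ef'+\sqrt{C\delta\,\mathbb Ef'^2}\le\mathbb Ef-g_0\delta+C'\sqrt{\delta\,\mathbb ER_A}+C'\delta^{3/2}.$$

Hence $\mathbb Ef+C''\mathbb ER_A\ge g_0\delta/2$. Validity on the constant path makes every term of (3) nonnegative. The excess cost is therefore $\Omega(\delta)=\Omega(\Delta^{1/2})$.

**(b)** Take $w=\lfloor c_1\Delta^{-2/3}\rfloor$, with $c_1$ so small that the two histories are within total variation $1/4$. Certification on the moving path implies that $\mathbb E[f'\mid\text{history}]\ge0$ with probability at least $1/2$ under the constant path. On this event, (14) bounds the conditional excess cost in context $x$:

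$$\mathbb E[\lambda f+R_A\mid\text{history}]\ge\lambda g_0\delta-C\delta^2 .$$

In every context, the conditional excess cost is bounded, and it is nonnegative except with probability $\sqrt\Delta$. Its overall mean is thus at least $c\Delta^{1/3}-C\sqrt\Delta$. ∎

### B.6 Proof for Proposition 3.7

A direction $v$ lies in $\mathcal N(\theta)$ exactly when, in each context, it leaves the right side of every unaltered equation unchanged under the oracle's alteration. The unaltered variables have a positive joint density. So, in each such equation, $v$ cannot change a coefficient on an unaltered parent.

**(a)** A quiet context forces $v$ to vanish on all coefficients between non-context variables. In an alarm context $x$, the context term of each unaltered equation must then be unchanged too. So $p(\cdot,x,a)$ is constant along $v$ for every $a$ in the oracle's box. The equations defining $a^*$ are unchanged, and $D_\theta a^*v=0$.

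**(b)** The success probability depends on $z$ only through $b^\top z$. Thus $\nabla c=\lambda\nabla_zp$ gives the stated form of $a^*$, with $g(x)\ne0$.

Let $u_j\in\mathbb R^I$ be the change in the coefficients of an unaltered $V_j$ on its altered parents. It is part of a vector in $\mathcal N(\theta)$ exactly when $x\mapsto u_j^\top a^*(\theta,x)$ can be cancelled by an element of $\mathcal C_j$. Since $\mathcal C_j$ contains the constants, this means

$$(u_j^\top W^{-1}b)\,g\in\mathcal C_j .\tag{15}$$

These conditions are separate for different $j$.

Along $v\in\mathcal N(\theta)$, the law of $Y$ at the old optimum is unchanged. The vector $b$ changes at rate $\dot b=\sum_j\sigma_ju_j$, where $\sigma_j$ is the total effect of $V_j$ on $Y$. By assumption, $\sigma_j\neq0$ exactly for $Y$ and its ancestors.

If $\dot b$ is parallel to $b$, the old optimum still solves the defining equations with a rescaled $\lambda$, so $D_\theta a^*v=0$. Conversely, $D_\theta a^*v=0$ gives $\dot gb+g\dot b=0$. The instance is therefore blind exactly when, for some $\theta$, some ancestor admits a $u_j$ that satisfies (15) and is not parallel to $b$.

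This is impossible if $|I|=1$. Let $|I|\ge2$.

- If $V_j$ has at least two altered parents, take $u_j\ne0$ orthogonal to $W^{-1}b$. It satisfies (15), and it is not parallel to $b$ because $b^\top W^{-1}b>0$.
- If $V_j$ has one altered parent, a nonzero $u_j$ is not parallel to $b$, since $b$ has no zero entry. It satisfies (15) exactly when $g\in\mathcal C_j$. ∎

### B.7 Proof for Proposition 5.2

**Lemma B.5.** *Over scalar filters $g$, $\ \inf\|\hat g\|_\infty\int g'^2=4/(3\pi)$.*

*Proof.* The product is invariant under rescaling time, so assume $\|\hat g\|_\infty=1$. Put $K=-g'$ and $S(y)=1-\int_0^\infty K(u)e^{-yu}du$. This function is bounded and analytic in the right half-plane. It satisfies $S(\mathrm i\omega)=\mathrm i\omega\hat g(\omega)$, and $S(y)=1+O(1/y)$ as real $y\to\infty$.

On the imaginary axis,

$$|\hat K|^2-(|S|^2-1-\log|S|^2)=2\,\mathrm{Re}(1-S)+\log|S|^2 .$$

The right side extends to a subharmonic function that is bounded above. Its integral against the Poisson kernel $y/(\pi(y^2+\omega^2))$ is therefore at least its value at $y$, which is $O(y^{-2})$. Multiply by $y/2$ and let $y\to\infty$. Monotone convergence and Plancherel's theorem give

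$$\int g'^2\ge\frac1{2\pi}\int(|S|^2-1-\log|S|^2)\,d\omega\ge\frac1\pi\int_0^1(\omega^2-1-2\log\omega)\,d\omega=\frac4{3\pi}.$$

The second inequality uses $|S(\mathrm i\omega)|\le|\omega|$.

For the converse, let $A_n$ be the monic real polynomial with roots in the open left half-plane and $|A_n(\mathrm i\omega)|^2=\sum_{j=0}^n\omega^{2j}$. Let $g$ have Laplace transform $A_{n-1}/A_n$. Then $g(0)=1$, $\|\hat g\|_\infty=1$, and $g$ decays exponentially.

Now $S(y)=yA_{n-1}(y)/A_n(y)$ is rational with no zeros in the open right half-plane, so the first inequality is an equality. As $n\to\infty$, $|S(\mathrm i\omega)|^2$ increases from $\omega^2/(1+\omega^2)$ to $\min(\omega^2,1)$. Dominated convergence gives the limit $4/(3\pi)$. Cutting off the exponential tails gives compactly supported filters with the same limit. ∎

*Proof of Proposition 5.2.* The optimum is $z^*=D\beta/|\beta|^2$, and $\mathcal N=\{(-u^\top z^*,u):u\in\mathbb R^k\}$ has dimension $k$. Together with Appendix A.2, this gives regularity.

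Let $e_1,\dots,e_{k-1}$ be an orthonormal basis of $\beta^\perp$. As a basis of $\mathcal N$, take the vectors $(0,e_i)$ and the normalization of $(-\beta^\top z^*,\beta)$. The derivative $D_\theta a^*$ maps $(0,e_i)$ to $De_i/|\beta|^2$, and maps the last vector to zero. The Hessian is $2\,\mathrm{Id}$ on $\beta^\perp$. Hence $B^2=\mathrm{diag}(\sigma,\dots,\sigma,0)$ with $\sigma=D^2/|\beta|^4$.

Split $z$ into its components along and orthogonal to $\beta$. Then $R(z)=R(z_\parallel)+|z_\perp|^2\ge|z_\perp|^2$, so $R(\theta,\nu)\ge\sum_{i<k}M_{ii}$. Let $g_i$ be the diagonal entries of $G$. By Cauchy–Schwarz, the objective in (4) is at least

$$\sum_{i<k}\Big(M_{ii}+\frac\sigma{M_{ii}}\int g_i'^2\Big)+\sigma\max_{i<k}\|\hat g_i\|_\infty^2 .$$

This value is approached by diagonal filters and by probes $z^*\pm te_i$ for a small fixed $t$, together with a vanishing multiple of $\bar\nu$. Optimize each $M_{ii}$ and apply Lemma B.5:

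$$\kappa=\min_{y>0}\Big\{2(k-1)\sqrt{\frac{4\sigma}{3\pi y}}+\sigma y^2\Big\}=5(3\pi)^{-2/5}(k-1)^{4/5}\sigma^{3/5}.\qquad∎$$
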